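# LOOKOUT: Optimal Distributed Monitoring Without Secret Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed monitoring, $k$ sites receive a stream and a coordinator must keep an $\varepsilon$-accurate estimate of a statistic of all the data. The known optimal protocols for frequency moments need random bits that the source of the stream cannot see. We determine the cost when nothing is hidden. For every real $p\ge2$, monitoring the moment $F_p$ against a full-information adversary takes $\widetilde\Theta(k^{p-1}/\varepsilon^{p})$ bits. With hidden coins it takes $\widetilde\Theta(k^{p-1}/\varepsilon^{2})$, so secrecy is unnecessary for $p=2$ and saves a polynomial factor for every $p>2$. Our method, LOOKOUT, adapts the recursive compression of differences from the optimization method MARINA. We also obtain tight full-information bounds for distinct elements, frequencies, ranks and covariance matrices. The covariance bound, $\widetilde\Theta(d\sqrt k/\varepsilon)$, improves on previous protocols even for streams fixed in advance.

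## 1 Introduction

Networks and distributed databases must often track statistics of data that arrives in many places. The distributed monitoring model (Cormode et al., 2008) asks how much communication this needs. Randomization helps greatly: it saves a factor $\sqrt k$ for counts and ranks (Huang et al., 2012), and it allows frequency moments to be tracked at a cost polylogarithmic in the size of the universe.

The classical guarantees assume that the stream is fixed in advance. Recent work allows it to depend on the coordinator's *outputs* (Xiong et al., 2023; Cohen et al., 2025), and Lin et al. (2026) show that this costs only logarithmic factors for $F_p$. However, the randomness inside their protocol must stay hidden. This is a strong requirement, since the data originates at the same sites that hold the seeds and read the messages. The following question remains:

> *How much communication does monitoring need when the stream may depend on everything the protocol has done?*

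The same dependence occurs in distributed optimization. In MARINA (Gorbunov et al., 2021), a server tracks an average of gradients whose next values are determined by its own noisy estimate. Each gradient *difference* is compressed with fresh coins after it has been determined. The error is therefore a martingale whose variance is charged to the movement, and a rare synchronization clears it. No step of this argument uses secrecy. We carry this mechanism over to monitoring.

**Table 1.** Communication in bits for $k\le1/\varepsilon^2$, omitting logarithmic factors. A dash means that we know of no earlier bound polylogarithmic in the universe size and stream length.

| Statistic | Previous, fixed stream | Previous, full information | **New, full information** | Matching lower bound |
|---|---|---|---|---|
| Ranks, frequencies | $\sqrt k/\varepsilon$ | $\min\{k/\varepsilon,1/\varepsilon^2\}$ | $\sqrt k/\varepsilon$ (Thm. 3.1) | Woodruff & Zhang (2012) |
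| Covariance in $\mathbb R^d$ | $d\min\{k/\varepsilon,1/\varepsilon^2\}$ | $d\min\{k/\varepsilon,1/\varepsilon^2\}$ | $d\sqrt k/\varepsilon$ (Thm. 3.1) | Thm. 3.2 |
| Distinct elements | $k/\varepsilon^2$ | – | $k/\varepsilon^2$ (Thm. 4.1) | Woodruff & Zhang (2012) |
| $F_p$, $p\ge2$ | $k^{p-1}/\varepsilon^2$ | – | $k^{p-1}/\varepsilon^p$ (Thm. 4.2) | Thm. 4.3 |

### 1.1 Contributions

- **Tight Bounds for Moments.** We settle the question for all $p\ge2$, up to logarithmic factors. Unlike a worker in MARINA, a site does not know the difference it should compress, because that difference depends on the counts at other sites. Our main tool is an interactive compressor for such differences.
- **The Price of Transparency.** Our lower bound needs only an adversary that reads the messages. To our knowledge, it is the first polynomial separation between fixed and adaptive streams for a standard monitoring problem.
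- **Additive Statistics and Distinct Elements.** For these problems, full information costs only logarithmic factors.

We do not treat $p\in(0,1)\cup(1,2)$, and we do not bound the memory of the sites.

### 1.2 Related Work

**Distributed Monitoring.** Ranks can be tracked with $\widetilde O(k/\varepsilon)$ bits deterministically (Yi & Zhang, 2009) and with $\widetilde O(\sqrt k/\varepsilon)$ bits on fixed streams (Huang et al., 2012). For $F_p$, Huang et al. (2025) matched the lower bound of Woodruff & Zhang (2012); see also Woodruff et al. (2026). The earlier covariance bounds are due to Ghashami et al. (2014). Huang et al. (2021) obtained $\widetilde O(d\sqrt k/\varepsilon)$ for a *single* covariance computation by sampling singular vectors, an idea we reuse.

**Adaptive Streams.** Sampling with fresh coins tolerates full information (Ben-Eliezer & Yogev, 2020), which gives the $1/\varepsilon^2$ terms in the third column of Table 1. The counter of Cohen et al. (2025) alternates sampling with recounts and is the closest antecedent of Section 3. In the small-space streaming model, moments are hard against unbounded full-information adversaries (Ajtai et al., 2022).

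**Other Tools.** The dyadic arrangement of difference estimates comes from Woodruff & Zhou (2021). Lin et al. (2026), the closest work to ours, combine it with $\ell_p$ sampling. Our one-shot compressor for $F_p$ follows that approach, using precision sampling (Andoni et al., 2011) and a heavy-hitter search in the spirit of Huang et al. (2025). Section 4.1 uses the coverage test of Karp et al. (1989). The main new ingredients are the clock of Section 4.2 and the lower bound of Section 4.3.

### 1.3 Preliminaries

The stream has at most $M$ updates. Each delivers one item of $[N]$, or one vector of $\mathbb R^d$, to one site. Each site has a two-way link to the coordinator, and all parties have private coins.

As usual in this model, there is no global clock. Only the site that has just received an update can start a conversation, and the conversation ends before the next update. The output changes only during conversations.

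**Definition 1.1 (Adversaries).** A *full-information adversary* chooses each update knowing all earlier updates, messages and coin tosses. An *eavesdropper* knows only the earlier updates and messages. Both are computationally unbounded.

**Definition 1.2 (Monitoring).** Let $V(t)$ be a statistic of the first $t$ updates, with values in a normed space, and let $F(t)$ be a nondecreasing scale. A run is *correct* if its output satisfies $\|g(t)-V(t)\|\le\varepsilon F(t)$ for all $t$.

Throughout, $\varepsilon\le1/8$, $p$ is a constant, and $\lambda=\lceil C_0\log(kNMd/(\varepsilon\delta))\rceil$ for a large constant $C_0$. The notation $\widetilde O$ hides powers of $\lambda$. A *word* has $O(\lambda)$ bits, or $O(d\lambda)$ bits in the covariance problem.

"With high probability" (whp) means except with probability $\mathrm{poly}(kNMd/\varepsilon)\,e^{-\Omega(\lambda)}$. Polynomially many such events hold together with probability at least $1-\delta$. All upper bounds below guarantee correctness with probability $1-\delta$ against full-information adversaries, and bound the expected cost. Lower bounds concern worst-case cost, and Markov's inequality makes the two comparable.

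## 2 LOOKOUT

In this section either $F(t)=t$, or $F=V$ is a moment $F_p$ with $p\ge2$. In both cases $t\le F(t)\le M^{O(1)}$.

The method runs in *epochs*, each made of $R=2^h$ *blocks*. An epoch starting at time $t_0$ uses a number $\Lambda$, called *valid* if $F(t_0)/2\le\Lambda\le2F(t_0)$. Put $\eta=\varepsilon/(4(h+1))$. We need two subroutines, one for single updates and one for longer differences.

**Assumption 2.1 (Clock).** The clock ends the blocks at times $t_1<\dots<t_R$ and maintains a value $v(t)$. There are constants $a,b>0$ such that, if $\Lambda$ is valid, then whp for all $r$ and all $t$ in block $r$,
$$F(t)-F(t_{r-1})\le b\Lambda/R,\qquad \|v(t)-(V(t)-V(t_{r-1}))\|\le\varepsilon\Lambda/4,$$
and every completed block increases $F$ by at least $a\Lambda/R$. The expected cost is $\widetilde O(K_1)$ words per epoch.

**Assumption 2.2 (Compressor).** Let $t$ be the current time and let $s$ be $0$ or an earlier checkpoint. If $F(t)\le(b+2)\Lambda$ and $F(t)-F(s)\le D$, then $\mathcal Q(s,t,D)$ whp returns $V(t)-V(s)$ with error at most $\eta\Lambda$. It uses fresh coins and an expected $\widetilde O(k+K_2D/\Lambda)$ words.

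**Algorithm 1: LOOKOUT**

1. Forward the first $m_0$ updates. Set $t_0=m_0$, $g_0=V(t_0)$ and $\Lambda=F(t_0)$.
2. Broadcast $\Lambda$ and announce the checkpoint $t_0$.
3. For $r=1,\dots,R$:
   - Output $g_{r-1}+v(t)$ until the clock ends the block. Announce the checkpoint $t_r$.
   - If $r<R$, let $w$ be the largest power of two dividing $r$, and set
   $$g_r=g_{r-w}+\mathcal Q(t_{r-w},\,t_r,\,wb\Lambda/R).$$
4. Synchronize: set $g_0=\mathcal Q(0,t_R,(b+2)\Lambda)$ and $t_0=t_R$.
5. If $F=V$, set $\Lambda=g_0$. Otherwise poll the sites and set $\Lambda=t_0$. Return to step 2.

With $w=1$, step 3 would be the recursion of MARINA. The dyadic choice lets only $h$ errors accumulate between synchronizations.

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, LOOKOUT monitors $V$ with $\widetilde O(m_0+kR+K_1+K_2)$ words.*

The proof is in Appendix B.

## 3 Additive Statistics

Here $F(t)=t$, and $V(t)$ is the sum of $\phi(\text{item})$ over the updates. Each $\phi(\cdot)$ is a positive semidefinite matrix of norm at most one, and errors are measured in spectral norm.

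- For *ranks*, $\phi(j)$ is diagonal with entries $\mathbf 1[j\le z]$, $z\in[N]$. A frequency is a difference of two ranks.
- For *covariance*, $\phi(y)=yy^\top$ with $\|y\|\le1$. A longer row $y$ can be split into $\lceil\|y\|^2\rceil$ scaled copies. For rows of norm at least one, this gives the customary error $O(\varepsilon)\|A\|_F^2$ for $A^\top A$.

Let $R$ be the least power of two that is at least $\max\{1,1/(\varepsilon\sqrt k)\}$, and let $m_0=2\lambda kR$.

**Clock.** Each update is forwarded with probability $q=2\lambda kR/\Lambda$. The value $v(t)$ is the sum of $\phi/q$ over the forwarded updates of the current block. The block ends after $2\lambda k$ of them.

**Compressor.** Let $S_i$ be the contribution of site $i$ to $V(t)-V(s)$, and let $\omega=\eta\Lambda/(\lambda\sqrt k)$. The site draws $U_i$ uniformly from $[0,1)$ and replaces every eigenvalue $\mu$ of $S_i$ by $\omega\lfloor\mu/\omega+U_i\rfloor$. It sends the result, and the coordinator adds these up.

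**Theorem 3.1.** *Ranks and frequencies can be monitored with $\widetilde O(k+\sqrt k/\varepsilon)$ bits, and covariance with $\widetilde O(d(k+\sqrt k/\varepsilon))$ bits.*

**Theorem 3.2.** *Let $r=\lfloor1/(13\varepsilon\sqrt k)\rfloor\ge1$ and $d\ge2r$. Monitoring covariance with success probability $0.9$ requires $\widetilde\Omega(d\sqrt k/\varepsilon)$ bits, even on fixed streams.*

Both proofs are in Appendix C.

## 4 Frequency Moments

Let $x_j(t)$ be the total count of item $j$. Then $F_p=\sum_jx_j^p$, and $F_0$ is the number of distinct items. We require relative error $\varepsilon$. The proofs for this section are in Appendix D.

### 4.1 Distinct Elements

For $F_0$, compressing single differences suffices. Start with $g=0$. Let $\Lambda$ be the largest power of two not exceeding $\max\{g,1\}$, broadcast whenever it changes.

A site that sees an item for the first time reports it with probability $q=\min\{1,\lambda/(\varepsilon^2\Lambda)\}$. The coordinator then asks the other sites, in a fresh random order, until one of them has the item. If none has it, the coordinator adds $1/q$ to $g$.

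**Theorem 4.1.** *This protocol monitors $F_0$ with $\widetilde O(k/\varepsilon^2)$ bits.*

### 4.2 Moments of Order $p\ge2$

Let $b=17p^2$ and let $R$ be the least power of two with $R\ge4b/\varepsilon$. With $H_k=\sum_{n\le k}1/n$, put
$$m_0=\lceil2(14p\,2^pR\lambda)^p\rceil,\qquad \alpha=\frac1{RH_k},\qquad \tau=\frac{\Lambda}{R\lambda}.$$

Consider an update that delivers item $j$ to a site. Immediately after it, let

- $x$ be the total count of $j$;
- $c$ be the count of $j$ at this site;
- $n$ be the number of sites where $j$ has count at least $c$.

Then $cn\le x$, and $F_p$ has increased by an amount in $[x^{p-1},px^{p-1}]$. The site knows only $c$. We call the update *visible* if $cn\ge\alpha x$. The clock can ignore all other updates.

**Lemma 4.1.** *The invisible updates among the first $t$ contribute at most $pF_p(t)/R$ to $F_p(t)$.*

**Algorithm 2: the clock for $F_p$, on one update**

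1. The site draws $U$ uniformly from $(0,1]$ and sets $\theta=\lceil(\tau U)^{1/(p-1)}\rceil$ and $\nu=\alpha\theta/c$. If $\nu>k$, it stays silent. Otherwise it sends $(j,c,\theta)$.
2. The coordinator selects each site independently with probability $\rho=\min\{1,\lambda/\nu\}$ and asks whether its count of $j$ is at least $c$. It stops if fewer than $\rho\nu/2$ say yes.
3. Otherwise it collects all counts of $j$. It records a *hit* if the update is visible and $\theta\le x$.

A block ends at its $2\lambda$-th hit, and $v(t)=0$. Apart from rare failures of step 2, $\tau$ times the hit indicator is an unbiased compression of $x^{p-1}$ for a visible update. Steps 1 and 2 avoid computing $x$ for most updates.

**Compressor.** Let $\sigma=\eta^2\Lambda^2/(20D)$, and let $P$ be the least power of two that is at least $\max\{N,\sigma\}$. The coordinator broadcasts a fresh pairwise independent hash $u:[N]\to\{1/P,2/P,\dots,1\}$ with uniform values. Define
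$$\theta_j=(\sigma u_j)^{1/p},\qquad J=\{j:x_j(t)\ge\theta_j\},\qquad \pi_j=\Pr[j\in J].$$

Each site goes through its stored data. It reports its $c$-th copy of $j$ with probability $q_j=\min\{1,\lambda/\theta_j\}$ if $c>\theta_j/(2k)$, and never otherwise. For each item with at least $q_j\theta_j/4$ reports, the coordinator polls all sites to learn $x_j(t)$ and $x_j(s)$. Whp this finds all of $J$, and the coordinator computes
$$\widehat D=\sum_{j\in J}\frac{x_j(t)^p-x_j(s)^p}{\pi_j}.$$
The result is the median of $\lambda$ independent repetitions. Each hash is discarded before the next update, so revealing it does no harm.

**Theorem 4.2.** *For every real $p\ge2$, LOOKOUT monitors $F_p$ with $\widetilde O(k^{p-1}/\varepsilon^p)$ bits.*

### 4.3 Lower Bound

The compressor accounts for only $\widetilde O(k^{p-1}/\varepsilon^2)$ bits. The rest is spent on noticing *when* the moment has changed, and this cost is unavoidable.

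**Theorem 4.3.** *Let $p\ge2$ and $k\ge2$, and let $N$ and $M$ exceed a suitable polynomial in $k/\varepsilon$. A protocol that monitors $F_p$ with success probability $0.9$ against every eavesdropper uses $\Omega(k^{p-1}/\varepsilon^p)$ bits.*

**Corollary 4.1.** *In this range, the complexity of monitoring $F_p$ is $\widetilde\Theta(k^{p-1}/\varepsilon^p)$, both against eavesdroppers and against full-information adversaries.*

Intuitively, a protocol with secrets can watch a small hidden sample of the frequent items. An eavesdropper increases all frequent items except the watched ones. The proof uses concentration of measure to do this against an arbitrary protocol.

# Appendix

## A Basic Facts and Auxiliary Results

**Chernoff bounds.** Let $X$ be a sum of independent Bernoulli variables with mean $\mu$. Then $\Pr[X\le\mu/2]\le e^{-\mu/8}$, and $\Pr[X\ge2\mu']\le e^{-\mu'/3}$ for every $\mu'\ge\mu$.

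**Freedman's inequality (Tropp, 2011).** Let $Y_t$ be a martingale of symmetric $m\times m$ matrices with $Y_0=0$. Suppose its differences have norm at most $L$ and its predictable quadratic variation has norm at most $W$. Then
$$\Pr\Big[\max_t\|Y_t\|\ge y\Big]\le2m\exp\Big(-\frac{y^2/2}{W+Ly/3}\Big).$$

**Concentration of measure (Talagrand, 1995).** Let $G$ contain at least half of $[N]^s$. A uniform point of $[N]^s$ has Hamming distance more than $s/2$ from $G$ with probability at most $2e^{-s/16}$.

**Transcripts.** Fix which site receives each update. A *transcript* lists every bit sent, with its time, link and direction, and whether it ends a message. There are at most $(9kM)^C$ transcripts of at most $C$ bits. The event that a given transcript occurs is an intersection of events, each depending on the input and coins of one party. This is the *rectangle property*.

**Lemma A.1.** *Let $B_1,\dots,B_M\in\{0,1\}$, and let $\beta_t$ be the conditional probability that $B_t=1$, given the past and the $t$-th update. Whp, on every interval of times,*
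$$\sum B_t\le2\sum\beta_t+\lambda,\qquad \sum\beta_t\le2\sum B_t+2\lambda.$$

*Proof.* Conditionally, $\mathbb Ee^{B_t}\le e^{2\beta_t}$ and $\mathbb Ee^{-B_t}\le e^{-\beta_t/2}$. Hence, on a fixed interval, both $\exp\sum(B_t-2\beta_t)$ and $\exp\sum(\beta_t/2-B_t)$ have expectation at most one. Apply Markov's inequality and take a union bound over at most $M^2$ intervals. ∎

**Expected costs.** We bound the sum of the conditional expected costs of all steps, on the event that every whp statement holds. We let a protocol halt if $\Lambda$ leaves the range in which it could be valid. Then every run has polynomial cost, and the failure event adds only $O(1)$ to the expectation.

## B Missing Proofs for LOOKOUT

*Proof of Theorem 2.1.* We first show by induction that every $\Lambda$ is valid. The first one is exact. In an epoch with valid $\Lambda$, any $w$ consecutive blocks increase $F$ by at most $wb\Lambda/R$, and so $F\le(b+2)\Lambda$ throughout. Thus every call to $\mathcal Q$ meets the conditions of Assumption 2.2. Its input is determined before its coins are drawn, so its guarantee holds conditionally on the past.

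Each value returned up to time $t$ therefore has error at most $2\eta F(t)$. In particular, the next $\Lambda$ is valid.

Passing from $r$ to $r-w$ removes one nonzero binary digit. Hence $g_r$ involves at most $h+1$ calls, including the synchronization. The output has error at most
$$2(h+1)\eta F(t)+\varepsilon\Lambda/4\le\varepsilon F(t).$$

Within an epoch, the values of $w$ sum to $hR/2$. The values of $D/\Lambda$ thus sum to $hb/2+b+2$, and the epoch costs $\widetilde O(kR+K_1+K_2)$ words. A completed epoch multiplies $F$ by at least $1+a/2$, so there are $O(\log M)$ epochs. ∎

## C Missing Proofs for Additive Statistics

### C.1 Proof of Theorem 3.1

*Clock.* Since $\Lambda=t_0\ge m_0$, we have $q\le1$. By Lemma A.1, a block of length $\ell$ satisfies $q\ell\le6\lambda k$, and a completed block satisfies $q\ell\ge\lambda k/2$. This gives $a=1/4$ and $b=3$.

Within a block, the error of $v(t)$ is a martingale with differences $(B_t/q-1)\phi$, where $B_t$ indicates forwarding. Stop it after $3\Lambda/R$ steps. Since $kR^2\ge1/\varepsilon^2$, Freedman's inequality applies with
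$$L=\frac1q\le\frac{\varepsilon\Lambda}{2\lambda},\qquad W=\frac{3\Lambda}{Rq}\le\frac{3\varepsilon^2\Lambda^2}{2\lambda}.$$
The error is thus at most $\varepsilon\Lambda/4$ whp. Assumption 2.1 holds with $K_1=kR$.

*Compressor.* The rounding errors of the sites are independent, have mean zero, and have norm at most $\omega$. Freedman's inequality with $L=\omega$ and $W=k\omega^2$ bounds their sum by $\lambda\sqrt k\,\omega=\eta\Lambda$ whp.

Suppose site $i$ received $n_i$ updates in $(s,t]$. For ranks, its rounded diagonal is nondecreasing and has at most $n_i/\omega+1$ jumps, which it lists. For covariance, it sends the eigenpairs whose rounded eigenvalue is nonzero. Their expected number is at most $\operatorname{tr}(S_i)/\omega\le n_i/\omega$. Truncating reals to $O(\lambda)$ bits adds negligible error.

As $\sum_in_i\le D$, Assumption 2.2 holds with $K_2=\sqrt k/\varepsilon$. Finally, $kR=O(k+\sqrt k/\varepsilon)$, and Theorem 2.1 applies. ∎

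### C.2 Proof of Theorem 3.2

Let $d'=d-r$ and $n=krd'$. Site $i$ gets a uniform matrix $Z_i\in\{\pm1\}^{r\times d'}$, presented as the $r$ unit vectors
$$\tfrac1{\sqrt2}\big(e_l,\ (Z_i)_{l,\cdot}/\sqrt{d'}\big),\qquad l\in[r].$$
Fix the coins so that the protocol still succeeds with probability $0.9$.

The off-diagonal block of $V$ is $Z/(2\sqrt{d'})$, where $Z=\sum_iZ_i$. A correct output therefore yields $\widehat Z$ with
$$\|\widehat Z-Z\|_F^2\le r\,(2\sqrt{d'}\,\varepsilon kr)^2\le4n/169.$$
Draw a second input $(Z_i')$ independently from the conditional distribution given the transcript. With probability at least $0.8$ the output is correct for both inputs, and then $\|Z-Z'\|_F^2\le16n/169<n/10$.

Suppose there are at most $e^{n/8}/10$ transcripts. A Hamming ball of radius $n/4$ in $\{\pm1\}^n$ has measure at most $e^{-n/8}$. Given a transcript $\Pi$, its conditional measure is at most $e^{-n/8}/\Pr[\Pi]$. Summing over $\Pi$, the two inputs differ in more than $n/4$ places with probability at least $0.9$. In that case $Y_i=Z_i-Z_i'$ satisfy $\sum_i\|Y_i\|_F^2\ge n$.

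By the rectangle property, the $Y_i$ are independent and symmetric given $\Pi$. We may thus multiply them by independent random signs $\xi_i$ without changing their law. Over the signs, $X=\|\sum_i\xi_iY_i\|_F^2$ satisfies $\mathbb EX=\sum_i\|Y_i\|_F^2$ and $\mathbb EX^2\le3(\mathbb EX)^2$. The Paley–Zygmund inequality gives $\Pr[X\ge\mathbb EX/10]\ge0.27$.

Hence $\|Z-Z'\|_F^2\ge n/10$ with probability at least $0.9\cdot0.27>0.2$, a contradiction. So there are more than $e^{n/8}/10$ transcripts, and the cost is $\widetilde\Omega(n)=\widetilde\Omega(d\sqrt k/\varepsilon)$. ∎

## D Missing Proofs for Frequency Moments

### D.1 Proof of Theorem 4.1

Only a globally new item changes $g$, and it adds $1/q$ with probability $q$. Thus $g-F_0$ is a martingale.

Fix $n$. Stop the martingale when $F_0=n$ or at the first incorrect output. Before that, $\Lambda\le2n$. A difference is zero if $q=1$. Otherwise both its size and its conditional variance are at most $1/q\le2\varepsilon^2n/\lambda$. By Freedman's inequality, the first error occurs at $F_0=n$ with probability $e^{-\Omega(\lambda)}$. A union bound over $n$ proves correctness.

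If $f$ other sites hold a reported item, the search takes at most $k/(f+1)$ queries in expectation. Among the first arrivals of one item at the various sites, each value $f\in\{0,\dots,k-1\}$ occurs at most once. While the scale equals $\Lambda$, only $O(\Lambda)$ distinct items exist. This period therefore costs $O(k+q\Lambda kH_k)=\widetilde O(k/\varepsilon^2)$ words. There are $O(\log M)$ periods. ∎

### D.2 Proof of Lemma 4.1

Fix an item with total count $X$ at time $t$. An update with parameters $(c,n)$ is the moment when the $n$-th site reaches count $c$. Hence different updates of this item have different pairs $(c,n)$.

An invisible update has $cn<\alpha X$ and $n\le k$. There are at most $\sum_{n\le k}\alpha X/n=X/R$ such pairs. Each contributes at most $pX^{p-1}$, for a total of at most $pX^p/R$. Sum over the items. ∎

### D.3 Proof of Theorem 4.2

Write $F=F_p$. Each update raises $F$ by at least $x^{p-1}$. Summing over the first $t$ updates gives
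$$\sum c^{p-1}\le\sum x^{p-1}\le F(t).\tag{1}$$

**Lemma D.1.** *Algorithm 2 satisfies Assumption 2.1 with $a=1/2$, $b=17p^2$ and $K_1=k^{p-1}R^p$.*

*Proof.* *Hits.* For real $z\ge0$ we have $\Pr[\theta\le z]\le z^{p-1}/\tau$, with equality for integers $z$ such that $z^{p-1}\le\tau$.

Let $B_t$ indicate that update $t$ is visible and $\theta\le x$. If $B_t=1$, then $\nu\le\alpha x/c\le n\le k$, so the site speaks. Step 2 is then passed surely if $\rho=1$, and whp otherwise by the Chernoff bound. Hence whp the hits are exactly the updates with $B_t=1$.

The conditional probability of $B_t=1$ is $\beta_t=\mathbf 1[\text{visible}]\min\{1,x^{p-1}/\tau\}$. By Lemma A.1, every block has $\sum\beta_t\le6\lambda$, and every completed block has $\sum\beta_t\ge\lambda/2$. A completed block thus raises $F$ by at least $\tau\lambda/2=\Lambda/(2R)$.

*Growth.* We show by induction on $t$ that $F(t)\le14p\Lambda$ during the epoch. This holds at $t_0$. If it holds at $t-1$, then $F(t)\le2^pF(t-1)\le14p\,2^p\Lambda$. Since $\Lambda\ge m_0/2$, every update up to time $t$ satisfies
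$$x^{p-1}\le F(t)^{1-1/p}\le14p\,2^p\Lambda^{1-1/p}\le\tau.$$
So $\beta=x^{p-1}/\tau$ for the visible updates of the epoch so far. Those in one block contribute at most $6p\tau\lambda=6p\Lambda/R$. Together with Lemma 4.1, this gives
$$F(t)\le2\Lambda+6p\Lambda+pF(t)/R.$$
As $R\ge2p$, we get $F(t)\le(4+12p)\Lambda\le14p\Lambda$, which completes the induction.

One block therefore raises $F$ by at most $(6p+14p^2)\Lambda/R\le b\Lambda/R\le\varepsilon\Lambda/4$. This also justifies $v(t)=0$.

*Cost.* Put $Z=kc/\alpha$. Steps 1 and 2 send messages only if $\theta\le Z$, and then use $O(\lambda k/\nu)=O(\lambda Z/\theta)$ words in expectation. Since $\theta\ge1$ and $p\ge2$,
$$\mathbb E\Big[\frac Z\theta\,\mathbf 1[\theta\le Z]\Big]\le\sum_{l=0}^{\lfloor\log_2Z\rfloor}2^{l+1}\frac{(Z/2^l)^{p-1}}{\tau}\le2(1+\log_2Z)\frac{Z^{p-1}}\tau.$$
By (1), the total over the epoch is $\widetilde O((k/\alpha)^{p-1}\Lambda/\tau)=\widetilde O(k^{p-1}R^p)$.

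If $n<\nu/4$, then step 2 stops whp. So step 3 is reached only when $\theta\le4cn/\alpha\le4x/\alpha$, which has probability at most $(4x/\alpha)^{p-1}/\tau$. It costs $O(k)$ words. By (1), its total is $\widetilde O(kR^p)$, and $k\le k^{p-1}$. ∎

**Lemma D.2.** *The compressor of Section 4.2 satisfies Assumption 2.2 with $K_2=k^{p-1}/\varepsilon^2$.*

*Proof.* Write $x_j=x_j(t)$ and $D_j=x_j^p-x_j(s)^p\in[0,x_j^p]$.

*Finding $J$.* At most $\theta_j/2$ copies of $j$ are ineligible for reporting. If $j\in J$, at least $\theta_j/2$ are eligible, so $j$ is polled whp. If $x_j<\theta_j/8$, then whp $j$ is not polled. Both statements are certain when $q_j=1$ and follow from the Chernoff bounds otherwise.

*Accuracy.* The estimator $\widehat D$ has mean $\sum_jD_j=F(t)-F(s)$. If $x_j\ge1$ and $\pi_j<1$, then $\pi_j\ge x_j^p/(2\sigma)$, because $P\ge\sigma$. By pairwise independence,
$$\operatorname{Var}\widehat D\le\sum_{0<\pi_j<1}\frac{D_j^2}{\pi_j}\le2\sigma\sum_jD_j\le\frac{\eta^2\Lambda^2}{10}.$$
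By Chebyshev's inequality, each repetition has error at most $\eta\Lambda$ with probability at least $0.9$. The median has this accuracy whp.

*Cost.* We have $\Pr[\theta_j\le z]\le z^p/\sigma$. Thus the expected number of items with $\theta_j\le8x_j$ is at most $8^pF(t)/\sigma$, and polling one costs $O(k)$ words.

With $Z=2kc$, the $c$-th local copy of an item is reported with probability at most
$$\mathbb E\Big[\frac\lambda{\theta_j}\mathbf 1[\theta_j\le Z]\Big]\le\lambda\sum_{l\ge0}\frac{2^{l+1}}Z\cdot\frac{(Z/2^l)^p}\sigma\le\frac{4\lambda Z^{p-1}}\sigma.$$
By (1), the total cost, including the seeds, is $\widetilde O(k+k^{p-1}F(t)/\sigma)=\widetilde O(k+k^{p-1}D/(\varepsilon^2\Lambda))$. ∎

Since $R=O(1/\varepsilon)$ and $m_0=\widetilde O(\varepsilon^{-p})$, Theorem 4.2 follows from Theorem 2.1 and the two lemmas. ∎

### D.4 Proof of Theorem 4.3

Number the sites $0,1,\dots,\kappa$, where $\kappa=k-1$. Put
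$$\varphi=\Big\lfloor\frac{\kappa}{8\varepsilon}\Big\rfloor,\qquad T=\Big\lfloor\frac{\varphi^p}{\kappa}\Big\rfloor=\Omega\Big(\frac{k^{p-1}}{\varepsilon^p}\Big).$$
Suppose the protocol never sends more than $C=T/1000$ bits. Choose $s=\mathrm{poly}(k/\varepsilon)$ so large that, with $M'=s(\varphi+T\kappa)$,
$$2k\,(9kM')^Ce^{-s/16}\le0.01.\tag{2}$$
We require $M\ge M'$ and $N\ge100(M')^2$.

**Step 1: a quiet phase.** Consider the following non-adaptive random stream. Draw $S$ uniformly from $[N]^s$ and give site $0$ exactly $\varphi$ copies of each entry. Then run $T$ phases. In each phase, sites $1,\dots,\kappa$ in turn receive $s$ independent uniform items, called *decoys*. With probability at least $0.99$, all entries of $S$ and all decoys are distinct.

At most $C$ phases contain a message. Hence some fixed phase $r$ contains a message with probability at most $0.001$.

Let $Y$ be the decoys and $\Pi$ the transcript before phase $r$. By the rectangle property, given $(Y,\Pi)$, the coins of sites $1,\dots,\kappa$ are independent of each other and of $S$.

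For $z\in[N]^s$, let $f_i(z)$ be the probability, given $(Y,\Pi)$, that site $i$ starts a conversation if it is next fed $z$ and receives no message. Let $\mu_i$ be the average of $f_i$ over $z$. Phase $r$ contains a message with conditional probability $1-\prod_i(1-\mu_i)$. By Markov's inequality, with probability at least $0.9$ this is at most $0.01$. In that case
$$\sum_i\mu_i\le-\ln0.99<0.011.\tag{3}$$

**Step 2: quiet sequences close to $S$.** The set $G_i=\{z:f_i(z)\le2\mu_i\}$ contains at least half of $[N]^s$ and is determined by $(Y,\Pi)$.

Fix $Y$, which is independent of $S$. As $i$ and $\Pi$ vary, at most $k(9kM')^C$ sets $G_i$ arise. By concentration of measure and (2), with probability at least $0.99$ the sequence $S$ is within Hamming distance $s/2$ of *all* of them. In particular, this holds for the sets given by the actual transcript.

**Step 3: the attack.** The eavesdropper plays the stream above until phase $r$ begins. It knows $S$, $Y$ and $\Pi$, so it can compute the sets $G_i$.

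With probability at least $0.88$, the items drawn so far are distinct, (3) holds, and the conclusion of Step 2 holds. The eavesdropper then feeds each site $i\ge1$ a sequence $z^i\in G_i$ that agrees with $S$ in at least $s/2$ positions. Given $(S,Y,\Pi)$, some site speaks with probability at most $\sum_i2\mu_i<0.022$. So with overall probability at least $0.86$, the attack takes place and the output does not change.

Before the attack,
$$F_p=s\varphi^p+(r-1)\kappa s\le2s\varphi^p.$$
At least $\kappa s/2$ of the new updates go to items of count at least $\varphi$. Each adds at least $p\varphi^{p-1}\ge2\varphi^{p-1}$. Hence $F_p$ grows by a factor of at least $1+\kappa/(2\varphi)\ge1+4\varepsilon$.

Since $(1-\varepsilon)(1+4\varepsilon)>1+\varepsilon$, no single output is correct both before and after the attack. The protocol fails with probability at least $0.86$, a contradiction. ∎
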